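# The Sum-Product Cost of Hierarchical Control of Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering a language model toward a deterministic context-free language requires the probability that a hidden Markov model (HMM) completes the current prefix. For $s$ hidden states, stack height $h$ and $m$ remaining tokens, PASTA-G computes this probability from a cache using $O(hm^2s^2)$ additions and multiplications.

This paper proves, with no complexity assumption, that all three exponents are optimal for algorithms that only add and multiply nonnegative numbers and do not branch on their values. For Dyck-2, with $m^\varepsilon\le h\le m$ and $m^\varepsilon\le s\le m^{1/\varepsilon}$, such algorithms need $hm^{2-\varepsilon}s^2$ multiplications. This holds even with an arbitrary cache of subexponential size, and even for approximation within any finite factor.

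With subtraction, we reduce the cost to $\tilde O(hms^{1+\delta}+ms^{O(1)})$ arithmetic operations for every fixed automaton and $\delta>0$. An exact, uniform algebraic algorithm that beats $hms$ by a polynomial factor would beat exhaustive search exponentially for counting the satisfying assignments of general Boolean formulas.

## 1 Introduction

Code and structured data generated by a language model must often be accepted by a deterministic pushdown automaton (DPDA). Scribner, Vergari and Belle (2026) introduced PASTA-G, which steers generation toward such a constraint in polynomial time. Its cost is still large: one token can take time cubic in the sequence length and quadratic in the size of the HMM.

There are reasons to hope for a much better dynamic program. The stack alphabet is fixed, so the same few matrices are multiplied repeatedly. All of them derive from only $O(s^2)$ parameters. A larger cache could also be built offline.

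We show that none of this helps substantially unless the algorithm uses more than sums and products. The restriction covers PASTA-G and probabilistic circuits with nonnegative weights. The table summarizes the results, with $n$ the total sequence length.

| Task | PASTA-G | Sum-product upper bound | Sum-product lower bound |
|---|---|---|---|
| One lookahead, cache given | $O(hm^2s^2)$ | $O(hm^2s^2)$ | $hm^{2-\varepsilon}s^2$ |
| Cache and one lookahead with no open brackets | $O(m^3s^2)$, as stated | $O(m^2s^3)$ | $m^{2-\varepsilon}s^3$ |
| All $n$ tokens, cache given | $O(n^4s^2)$ | $O(n^3s^2)$ | $n^{3-\varepsilon}s^2$ |

The upper bounds hold for every fixed DPDA. The lower bounds hold for Dyck-2 when $h$ and $s$ are polynomially related to the length (Theorem 1). The second row also shows that the stated cost of building PASTA-G's cache cannot hold for large $s$.

Subtraction saves nearly a factor of $ms$ on tall stacks (Theorem 2). A further polynomial saving by an exact, uniform algebraic algorithm would give an exponentially faster algorithm for general formula satisfiability (Theorem 3). This last result is a reduction, not an unconditional lower bound.

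## 2 Prior work

Zhang et al. (2023, 2024) steer a language model toward a constraint $\alpha$ by sampling from

$$p(x_{t+1}\mid x_{1:t},\alpha)\propto p_{\rm HMM}(\alpha\mid x_{1:t+1})\,p_{\rm LM}(x_{t+1}\mid x_{1:t}).$$

Scribner et al. (2026) take $\alpha$ to be the event that a DPDA empties its stack after exactly $n$ tokens. They obtain $p(\alpha,x_{1:t})$ from the HMM's forward probabilities and a *lookahead*. The lookahead is the probability, for each current hidden state, of emptying the current stack in the remaining number of tokens.

For a stack symbol $v$, let $F_v(x)$ be a matrix of power series indexed by pairs (automaton state, hidden state). The coefficient of $x^u$ is the probability of removing $v$ in exactly $u$ tokens while passing from one pair to the other. Their equation 4 says that, for a stack $\gamma_1\cdots\gamma_h$ with its top on the left, the lookahead is

$$[x^m]\;F_{\gamma_1}(x)\cdots F_{\gamma_h}(x)\,\mathbf 1. \tag{1}$$

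PASTA-G caches the coefficients of each $F_v$ and evaluates (1) by $h$ convolutions.

## 3 Sum-product schemes

The Dyck-2 automaton reads the tokens `(`, `)`, `[`, `]` and EOS. An opening bracket is pushed, a closing bracket pops its match, and EOS pops the bottom symbol.

For a word $w$ of open brackets, let $\Phi_{w,u}(z)$ be the probability that, from hidden state $z$, the next $u$ tokens form a valid completion ending in EOS. This is a polynomial in the transition and emission probabilities.

A **sum-product scheme** for $(h,m,s)$ has two parts.

- A *cache* is a list of polynomials in the HMM parameters with nonnegative coefficients. They are arbitrary and cost nothing to compute.
- For each $w$ with $|w|\le h$ and each $u\le m$, there is a circuit of binary $+$ and $\times$ gates with one output per hidden state. Its inputs are HMM parameters, nonnegative constants and cache entries.

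The scheme is *correct* if there is a finite $\rho$ such that each output is within a factor $\rho$ of $\Phi_{w,u}(z)$ for every $s$-state HMM with strictly positive parameters. The factor $\rho$ may depend on anything except the parameter values.

The circuits may depend on $w$ in any way. Allowing $\max$ gates changes nothing, because replacing them by sums alters the output by a bounded factor. Subtraction, division and branching on computed values are excluded.

## 4 Simulation of stack programs using HMMs

Both hardness results make the HMM run a program whose input is the stack.

A *stack program* has a state set $V$, a symbol set $\mathcal T$, a start state and a final state. Each move has a weight, and it pushes a symbol, pops a specified symbol, or idles. Parallel moves are merged by adding their weights.

A run is *complete* if it leads from the start state to the final state with an empty stack. Its weight is the product of the weights of its moves. Let $\operatorname{Val}(\pi,u)$ be the total weight of complete runs with $u$ moves and initial stack $\pi$.

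Encode the symbols by distinct words of opening brackets, all of the same even length $\ell=O(1+\log|\mathcal T|)$. Write $\bar\pi$ for the encoding of $\pi$.

**Lemma 1.** *A stack program with weights in $[0,1]$ has an HMM with $O(\ell|V||\mathcal T|)$ states, one of them $z_*$, such that*

$$\Phi_{\bar\pi,\ell u+1}(z_*)=\Lambda^{-u-1}\operatorname{Val}(\pi,u) \tag{2}$$

*for a number $\Lambda$ independent of the weights. Each HMM parameter is a constant, a weight divided by $\Lambda$, or a remainder lying in $[1/2,1]$.*

*Proof.* Encode a push by its symbol's word, a pop by the matching closing word, and an idle move by $\ell/2$ copies of `()`.

The hidden state $(o,v,j)$ emits token $j$ of operation $o$. For $j<\ell$ it passes to $(o,v,j+1)$. For each move from $v$ to $v'$ with operation $o'$, the state $(o,v,\ell)$ passes to $(o',v',1)$ with probability equal to the weight divided by $\Lambda$. If $v$ is final, it also passes with probability $1/\Lambda$ to a state that emits EOS.

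All remaining probability goes to a dead state that emits `(` forever. Take $\Lambda=2|V|(2|\mathcal T|+1)+2$, so that these remainders are at least $1/2$. The state $z_*$ has the outgoing transitions of $(o,\text{start},\ell)$.

Between operations, the bracket stack is the encoding of the program's stack. Accepted hidden paths are therefore exactly the complete runs followed by EOS, which gives (2). ∎

**Lemma 2.** *For $0\le d\le m$, a stack program can wait exactly $d$ moves, along a unique run of weight 1 that restores the stack. This takes $O(\log^2m)$ extra states and two symbols.*

*Proof.* Let $W_0$ be one idle move. Let $W_j$ be "push 1, run $W_{j-1}$, pop 1, push 2, run $W_{j-1}$, pop 2". The two calls share their states, because the popped symbol tells them apart. Thus $W_j$ has $O(j+1)$ states and lasts $d_j=2d_{j-1}+4\le6d_{j-1}$ moves. The greedy representation of $d$ uses each $d_j$ at most five times. Concatenate these $O(\log m)$ procedures. ∎

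## 5 The cost of inference over deterministic pushdown automata

### 5.1 Sum-product inference

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following hold for Dyck-2, for all large $m$, whenever $m^\varepsilon\le h\le m$ and $m^\varepsilon\le s\le m^{1/\varepsilon}$.*

*(a) Every correct sum-product scheme with at most $2^{m^\eta}$ cache entries has a circuit with at least $hm^{2-\varepsilon}s^2$ product gates.*

*(b) If the cache is empty, some circuit with $w$ empty has at least $m^{2-\varepsilon}s^3$ product gates.*

*(c) Let the total length $n=m$ be odd, and fix a cache with at most $2^{n^\eta}$ entries. For some completable prefix, every sum-product circuit that computes $p(\alpha,x_{1:t})$ within a finite factor has at least $n^{3-\varepsilon}s^2$ product gates.*

Part (c) bounds the total work of a decoder, however it reuses earlier steps.

Part (b) bounds the cost of building any cache by sums and products and then using it once. With $s=m^2$ and $\varepsilon=1/2$ it gives $m^{7.5}$, while the stated $O(m^3s^2)$ bound for PASTA-G gives $O(m^7)$. The discrepancy arises because their Algorithm 2 propagates a vector, whereas the cache holds matrices.

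We now construct the hard instance. Appendix B derives the lower bounds from it.

**The hard polynomial.** Choose a prime $q$ and positive integers $k,D,r,S$, with $r$ divisible by 8. Take a forest of $r$ complete binary trees, each with $n_0=2^D-1$ nodes. Number its $L=rn_0$ nodes in depth-first order, tree after tree, and assume $L<q$.

A *tag* is a vector $c\in\mathbb F_q^r$. Write $c(v)$ for the coordinate belonging to the tree that contains node $v$. A *decoration* consists of:

- labels $y_v\in\mathbb F_q$ for each node;
- indices $\zeta_0,\dots,\zeta_L\in\{1,\dots,S\}$;
- digits $e_v\in\mathbb F_q$ for each node, satisfying

$$\sum_{v=1}^L e_v\,(1,v,\dots,v^{k-1})=0\quad\text{in }\mathbb F_q^k. \tag{3}$$

Let $y_v^-$ be the label of the parent of $v$, or 0 if $v$ is a root. A tag and a decoration give the monomial

$$\prod_{v=1}^L X[v;\,c(v),\,y_v^-,\,y_v,\,e_v,\,\zeta_{v-1},\,\zeta_v]. \tag{4}$$

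Let $P_c$ be the sum of (4) over all decorations. Let $P^\circ$ be the same sum for $c=0$, restricted to $\zeta_L=\zeta_0$.

Each ingredient has one role. The labels force an efficient circuit to multiply two large pieces while a third remains outside. At such a multiplication, the digits cost a factor $q^{2k}\approx m^2$ and the indices cost $S^2\approx s^2$. The tags prevent this work from being cached or shared along the stack.

**The program.** The stack $\pi$ lists $g$ distinct tags, each preceded by a marker. Put $B=2Lq$. The program acts as follows.

1. It pops symbols, stops after a marker of its choice, and chooses $\zeta_0$.
2. For each tree, it pops the next tag coordinate and traverses the tree depth-first. At node $v$ it:
   - pushes $y_v^-$;
   - chooses $(y_v,e_v,\zeta_v)$ in an idle move whose weight is the variable in (4);
   - waits $\sum_{j<k}(e_vv^j\bmod q)B^j$ moves;
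   - visits the children of $v$, and then pops $y_v^-$ back into its state.
3. For each $j<k$, it chooses $f_j\in\{0,\dots,L\}$ and waits $f_jqB^j$ moves.
4. It pops the rest of the stack.

All other weights are 1. Every complete run has the same number $u_0=O(gr+L+k)$ of moves outside the waits. Its total waiting time is

$$\sum_{j<k}B^j\Big(f_jq+\sum_v(e_vv^j\bmod q)\Big).$$

Each coefficient of $B^j$ is less than $B$. The waiting time therefore equals $T=\sum_{j<k}LqB^j$ exactly when (3) holds and each $f_j$ takes its one suitable value. Hence

$$\operatorname{Val}(\pi,u_0+T)=\sum_{c\text{ listed in }\pi}P_c. \tag{5}$$

The program does not depend on $\pi$. Its state holds a node, three field elements, an index and a phase, and it has $q+O(1)$ symbols. When $B^k\le m$, Lemmas 1 and 2 give an HMM with $O(Lq^4S\log^3m)$ states.

To obtain $P^\circ$, start with an empty stack and use the tag 0 without reading it. Push the base-$q$ digits of $\zeta_0$ at the start. At the end, pop them and check that they spell $\zeta_L$. The same bound on states holds.

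### 5.2 Faster inference, with and without subtraction

**Theorem 2.** *Fix a DPDA and $\delta>0$, and count arithmetic operations at unit cost.*

*(a) The coefficients of all $F_v$ up to degree $m$ take $O(m^2s^3)$ sums and products.*

*(b) Given this cache for $m=n$, decoding takes $O(n^2s^2)$ sums and products per token. With subtraction it takes $\tilde O(ns^2)$ operations per token.*

*(c) Given this cache, one lookahead takes $\tilde O(hms^{1+\delta}+ms^{C})$ operations with subtraction, where $C$ depends only on $\delta$.*

The algorithms are in Appendix A. Parts (a) and (b) use standard dynamic programming. Together with PASTA-G's lookahead, they show that Theorem 1 is tight up to the factor $m^\varepsilon$.

To state the limit on part (c), define an **algebraic scheme** to be a deterministic word-RAM program with additional number registers. These start from the HMM parameters and a fixed finite set of rational constants. The program may add, subtract and multiply them, but may not inspect them. It builds a read-only cache in time $(hms)^{O(1)}$. It then returns $\Phi_{w,u}$ exactly for any $|w|\le h$ and $u\le m$. The algorithm of Theorem 2(c) is such a scheme.

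**Theorem 3.** *Let $0<a\le1$, $b\ge0$ and $\varepsilon>0$. Suppose an algebraic scheme for Dyck-2 answers queries in time $O(m^{1+a+b-\varepsilon})$ when $h=\lfloor m^a\rfloor$ and $s=\lfloor m^b\log^7m\rfloor$. Then, for some $\delta>0$, the satisfying assignments of any Boolean formula with $N$ variables and size at most $2^{\delta N}$ can be counted deterministically in time $O(2^{(1-\delta)N})$.*

Appendix C gives the proof. Taking $a=1$ and $b$ small shows that lowering any exponent in $hms$ has this consequence, even if an additive term $ms^{O(1)}$ is allowed. The case $b=0$ shows that a truly subquadratic lookahead has this consequence already for HMMs of polylogarithmic size.

Such a counting algorithm would imply superpolynomial formula lower bounds for $\mathsf E^{\mathsf{NP}}$ (Abboud et al., 2016). The recent refutations of the Exponential Time Hypothesis (see arXiv:2612.34699) concern CNF formulas of bounded width. We know of no extension to the formulas in Theorem 3.

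## 6 Related work

Jerrum and Snir (1982) prove tight sum-product bounds for iterated matrix products and convolutions in which every factor has its own independent variables. Those bounds do not apply to (1). Here a fixed set of matrices is repeated, their coefficients depend on as few as $O(m^{2\varepsilon})$ parameters, and an arbitrary cache is free. We borrow their passage to lowest-degree terms.

The use of tree isoperimetry follows Hrubeš and Yehudayoff (2016), who separate monotone circuits from monotone branching programs. Charging a gate for a three-way split resembles the treewidth bounds of Komarath et al. (2022). Codes are a familiar source of hard monotone polynomials (Cavalar et al., 2020). Subtraction is known to help for other polynomials (Valiant, 1980) and for representing distributions (Loconte et al., 2024).

Theorem 3 places many instances side by side, as in the OR Subset Sum bound of Abboud et al. (2019). That bound assumed the Strong Exponential Time Hypothesis, which has since been refuted. We reach general formulas by using root-of-unity coefficient extraction (Lokshtanov and Nederlof, 2010) in reverse.

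Alpay and Senturk (2026) prove a quadratic per-token bound for decoding engines that must retain all parses of an ambiguous grammar. Balasubramanian and Majumdar (2026) prove an unconditional near-quadratic bound for pushdown reachability on multitape Turing machines, where the automaton is the input and run length is unbounded. Neither result bounds the lookahead for a fixed deterministic language, and we know of no earlier superlinear bound for it.

## 7 Future areas of research

Theorem 1 needs $s\ge m^\varepsilon$, and it needs correctness for parameters arbitrarily close to zero. It does not cover HMMs of constant size, HMMs with parameters bounded away from zero, or algorithms that divide, prune or sample.

The algorithms with subtraction count exact arithmetic operations. Whether their savings can be kept in floating point is not addressed here.

## Appendix A. Dynamic programming algorithms

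In this appendix, $q$ denotes a state of the fixed DPDA. For a stack word $V$, let $F_V$ be the product of the matrices of its symbols.

### A.1 Building the cache

Let $A_\sigma(z,z')=p(z'\mid z)\,p(\sigma\mid z')$. Follow the $\epsilon$-moves from the configuration $(q,v)$. There are three outcomes.

- They never stop. Block row $q$ of $F_v$ is then zero.
- They empty the stack. The block row is then one identity block.
- They stop with a nonempty stack. If token $\sigma$ next leads to $(q_\sigma,V_\sigma)$, the block row is $x\sum_\sigma A_\sigma F_{V_\sigma}[q_\sigma,\cdot]$.

Only finitely many words $V_\sigma$ occur. Coefficient $u$ of each $F_v$ follows from coefficient $u-1$ of the $F_{V_\sigma}$. Coefficient $u$ for each suffix of each $V_\sigma$, shortest first, then takes $u+1$ matrix products. The total is $O(m^2s^3)$, proving Theorem 2(a).

The constant term $E_v$ of $F_v$ has at most one nonzero entry in each row.

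### A.2 Decoding a sequence

Beside stack cell $i$, store $U_i=F_{\gamma_i}\cdots F_{\gamma_h}\mathbf 1 \bmod x^{n+1}$. This depends only on that cell and those below it.

A candidate token and its subsequent $\epsilon$-moves remove some cells and add $O(1)$ new ones. If the moves never stop, the lookahead is zero. Each new cell needs one product of a polynomial matrix with a polynomial vector. This costs $O(n^2s^2)$ directly, or $\tilde O(ns^2)$ with fast polynomial multiplication (Cantor and Kaltofen, 1991). The forward probabilities cost $O(s^2)$ per token. This proves Theorem 2(b).

### A.3 One lookahead with subtraction

With $U_{h+1}=\mathbf 1$, the coefficients satisfy

$$U_i[u]=E_{\gamma_i}U_{i+1}[u]+\sum_{u'<u}F_{\gamma_i}[u-u']\,U_{i+1}[u'].$$

We apply relaxed multiplication (van der Hoeven, 2002) to all stack cells at once. The following procedure handles a dyadic interval $I$ of degrees, assuming that the contributions from $u'<\min I$ have been accumulated.

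1. If $I=\{u\}$, finish $U_h[u],\dots,U_1[u]$ in that order, in $O(hs)$ operations.
2. Otherwise, process the left half of $I$, add its contributions to the right half, and process the right half.

In step 2, group the cells by stack symbol. The contributions for one symbol form a single product of an $O(s)\times O(s)$ matrix with an $O(s)\times h$ matrix, whose entries are polynomials of degree below $|I|$.

Lotti and Romani (1983) show that for each $\delta>0$ there is an integer $j$ such that an $s\times s$ matrix and an $s\times s^j$ matrix can be multiplied in $O(s^{j+1+\delta})$ operations. This is achieved by recursing on a fixed bilinear algorithm over $\mathbb Q$, so it also applies to polynomial entries.

Split the $h$ columns into groups of $s^j$. The product then costs $\tilde O(|I|(hs^{1+\delta}+s^{j+1+\delta}))$. Summing over the $O(\log m)$ levels proves Theorem 2(c). ∎

## Appendix B. Derivation of the sum-product lower bounds

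### B.1 Parameters

Set $k=\lceil20/\varepsilon\rceil$, $\gamma=1/(k+1)$ and $\eta=\gamma/(2k)$. Choose the constant $b=2\lceil(2+3/\varepsilon)/\gamma\rceil$, and then a constant $D$ with

$$n_0=2^D-1>k(2D)^b. \tag{6}$$

Take a prime $q\in[m^\gamma,2m^\gamma]$, and set

$$r=8\lceil m^\eta\rceil,\qquad S=\lfloor s/q^6\rfloor,\qquad g=\lfloor h/q\rfloor.$$

For large $m$, the following hold.

- $S,g\ge1$, and $4k<L=O(m^\eta)<q$.
- $T<B^k=O(m^{1-\gamma/2})$.
- The HMM has at most $q^6S\le s$ states. Pad it to $s$ with unreachable states.
- The stack has $\ell g(r+1)=o(h)$ brackets, and the query length $\ell(u_0+T)+1$ is at most $m$.
- $q^{b/2}\ge m^{2+3/\varepsilon}\ge q^{2k}S^3$.

### B.2 Reduction to the hard polynomial

By continuity, correctness extends to HMMs with zero parameters. Substitute the HMM of Section 5.1 into the cache and the circuit, and replace every remainder from Lemma 1 by 1. This replacement changes an output of degree $d$ by a factor of at most $2^d$.

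By (2) and (5), the output becomes a polynomial $G(X)$ with nonnegative coefficients. On the cube $0\le X\le1$, it is within a finite factor of $P=\sum_{c\in\pi}P_c$.

The lowest-degree part of $G$ has exactly the monomials of $P$, for three reasons.

1. Setting every variable to $\xi\to0$ shows that the lowest degree of $G$ is $L$.
2. Let $\mu$ be a monomial of $G$ of degree $L$. Set its variables to 1 and all others to 0. Then $P>0$, so some monomial of $P$ uses only variables of $\mu$. That monomial has $L$ distinct variables, so it equals $\mu$.
3. Let $\mu$ be a monomial of $P$. Set its variables to $\xi\to0$ and all others to 0. Then $G$ has a degree-$L$ monomial in these variables, which equals $\mu$ by item 2.

Now replace every input and gate by its lowest-degree part. No cancellation occurs, so products remain products and each sum keeps one or both of its inputs. Delete whatever is zero or disconnected from the output.

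Every remaining input or gate $f$ has a *context*: a monomial $\nu$ such that $\nu\phi$ is a monomial of $P$ for every monomial $\phi$ of $f$. To find one, follow a path from $f$ to the output and collect one monomial from the other input of each product gate.

Each monomial of $P$ has one variable per forest node. Hence all monomials of $f$ use the same node set $U(f)$, the complement of the nodes of $\nu$. They must all fit with the same $\nu$, so they agree on:

- the partial sum of (3) over $U(f)$;
- every label or index that occurs both in a variable inside $U(f)$ and in a variable outside it.

We say that $f$ *fixes* these quantities.

### B.3 Avoiding the cache

Draw tags from the Reed–Solomon code $\mathcal C$ of polynomials of degree below $r/4$, evaluated at $r$ points of $\mathbb F_q$. It has $q^{r/4}\ge2^{m^\eta}+g$ words, and two of them agree in fewer than $r/4$ coordinates.

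Any $L/4$ nodes meet at least $r/4$ trees. Therefore a monomial of degree at least $L/4$ divides a monomial of $P_c$ for at most one $c\in\mathcal C$.

The substituted cache does not depend on the stack. From the lowest-degree part of each nonzero entry, pick one monomial. If it has degree at least $L/4$ and divides a monomial of some $P_c$ with $c\in\mathcal C$, mark $c$. At most $2^{m^\eta}$ tags are marked. Let the stack list $g$ unmarked tags.

If a remaining cache input had degree at least $L/4$, its context would show that a listed tag is marked. So **every remaining input has degree below $L/4$**.

### B.4 Every monomial passes through a costly gate

Call a product gate $f$ *central* if $L/4\le|U(f)|\le3L/4$. Call a central gate *costly* if at least one of the following holds:

1. Both of its inputs have degree at least $k$.
2. More than $b$ forest edges have exactly one endpoint in $U(f)$.

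Given a monomial of $P$, descend from the output. At a sum, enter an input that contains the current monomial. At a product, factor the current monomial between the inputs and enter one of larger degree. We claim that this descent meets a costly gate.

The degree starts at $L$, ends below $L/4$, and at most halves in each step. Let $a_1\ge\dots\ge a_J$ be the degrees of the central gates on the descent. Then $J\ge1$ and $a_1>3L/8$.

Suppose none of these gates is costly. Each then lowers the degree by less than $k$. The intervals $(a_j-k,a_j]$ therefore cover $[L/4,3L/8]$, which contains at least $n_0$ consecutive integers. So the $a_j$ take at least $n_0/k$ distinct residues modulo $n_0$.

On the other hand, consider a node set $U$ with at most $b$ boundary edges. Its indicator is the sum of the indicators of the trees whose roots lie in $U$, plus or minus the indicator of the subtree below each boundary edge. Thus $|U|$ is congruent modulo $n_0$ to a sum of at most $b$ terms $\pm(2^i-1)$ with $1\le i<D$. This allows at most $(2D)^b$ residues, contradicting (6).

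### B.5 A costly gate serves few monomials

The context of a central gate has degree at least $L/4$, so it determines one tag $c$. The gate's own monomials also have degree at least $L/4$. Hence every descent through the gate comes from a monomial of that same $P_c$.

In a uniformly random monomial of $P_c$, the labels, indices and digits are three independent families. The labels and indices are uniform, and the digits are uniform subject to (3). We bound the probability that the monomial's descent meets a given costly gate.

**Case 1: both inputs have degree at least $k$.** Their node sets $U_1,U_2$ and the remaining set $U_3$ each have at least $k$ nodes. Any $k$ of the vectors $(1,v,\dots,v^{k-1})$ are linearly independent. The partial sums of (3) over $U_1$ and $U_2$ are therefore jointly uniform on $\mathbb F_q^{2k}$. Both are fixed by the inputs.

Along the order $1,\dots,L$, the part containing the current node changes at least twice. At a change between $v$ and $v+1$, one of the inputs fixes $\zeta_v$. The probability is thus at most $q^{-2k}S^{-2}$.

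**Case 2: there are more than $b$ boundary edges.** For each boundary edge, the gate fixes the label of the parent. A parent has at most two such edges, so at least $b/2$ labels are fixed. The probability is at most $q^{-b/2}\le q^{-2k}S^{-3}$.

### B.6 Summary

Every monomial of each of the $g$ polynomials $P_c$ meets a costly gate. Each costly gate serves at most a $q^{-2k}S^{-2}$ fraction of one of them. The number of product gates is therefore at least

$$g\,q^{2k}S^2=\Omega\big(hm^{2-15\gamma}s^2\big).$$

Since $20\gamma<\varepsilon$, this proves (a).

For (b), apply the same argument to $P^\circ$. With no cache, all inputs have degree at most 1. The indices now form a cycle, so in Case 1 the part changes at least three times. This gives $q^{2k}S^3=\Omega(m^{2-20\gamma}s^3)$ product gates.

For (c), use the construction of (a) with $\varepsilon/2$, and with height and length bounds both equal to $\lfloor(n-2)/2\rfloor$. Add an initial hidden state that emits `(`, `)` and `[` uniformly. It stays with probability $1/2$ and otherwise passes to $z_*$, which emits `]`.

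Let $(w,u)$ be the hard query for this HMM and the given cache. Form a prefix from copies of `()`, then the opening brackets that build $w$, and then `[]`. Since $|w|$ is even and $u$ and $n$ are odd, the number of copies can be chosen so that exactly $u$ tokens remain.

The only `]` in this prefix is its last token. The prefix therefore has a single hidden path, which ends in $z_*$. So $p(\alpha,x_{1:t})$ is a positive constant times $\Phi_{w,u}(z_*)$, and B.2–B.5 apply. They give $\Omega(n^{3-\varepsilon/2}s^2)$ product gates. Decreasing $\eta$ completes the proof of Theorem 1. ∎

## Appendix C. Proof that a faster algebraic lookahead speeds up formula counting

Assume without loss of generality that $\varepsilon\le1$ and that $N$ is large. Put $\eta=\min(\varepsilon/4,a/2)$ and $d=\lceil2\log_2N\rceil$. Let $m=2^\lambda$ with $\lambda=\lceil\beta N\rceil$, where $\beta>0$ is a small constant chosen below.

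Divide the variables into four kinds:

- $\lfloor(a-\eta)\lambda\rfloor$ *stack* variables;
- $\lfloor b\lambda\rfloor$ *register* variables;
- $R=\lfloor(1-\eta)\lambda/d\rfloor$ groups of $d$ *length* variables;
- the remaining *outer* variables.

For each assignment to the outer variables, one query will count its satisfying extensions.

By Spira (1971) and Barrington (1989), the formula converts in polynomial time into a sequence of $\Delta$ instructions, with $\Delta$ polynomial in its size. Each instruction applies one of two permutations of $\{1,\dots,5\}$, according to the value of one variable. The formula is true exactly when the composition moves the point 1. For $\delta$ small relative to $\beta\eta$, we have $\Delta\le m^{\eta/2}$.

### C.1 Assignments as roots of unity

Choose distinct primes $r_1,\dots,r_R\in(2^d,2^{d+1}]$, and put $M=\prod_ir_i\le m^{1-\eta+o(1)}$.

Let $K$ be the product of $M$, the denominators of the scheme's constants, and the number of assignments to the non-outer variables. Linnik's theorem (1944) gives a prime $p\equiv1\pmod K$ with $p\le K^{O(1)}=m^{O(1)}$. Exhaustive search finds $p$ and the $M$-th roots of unity in $\mathbb F_p$ in time $m^{O(1)}$.

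The map $\omega\mapsto(\omega^{M/r_i})_i$ is a bijection from $M$-th roots of unity to tuples of $r_i$-th roots of unity. For each $i$, identify $2^d$ of the $r_i$-th roots with the assignments to group $i$, and call these roots *valid*.

Interpolation in $x^{M/r_i}$ gives the following polynomials over $\mathbb F_p$. Each has degree below $M$ and $O(N^2)$ terms.

- $\nu_i(\omega)$ is 1 if $\omega^{M/r_i}$ is valid, and 0 otherwise.
- For a variable $j$ in group $i$ and a bit $\sigma$, $\chi_{j,\sigma}(\omega)$ is 1 if $\omega^{M/r_i}$ is valid and gives $j$ the value $\sigma$, and 0 otherwise.

The scheme can be run over $\mathbb F_p$. Indeed, after eliminating one parameter from each probability distribution, its correctness is a polynomial identity whose denominators are prime to $p$. Equation (2) also holds over $\mathbb F_p$, with arbitrary weights and $\Lambda=1$, because its proof only matches paths with runs.

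### C.2 The program

To *apply* a polynomial, the program chooses one of its terms $cx^e$ in an idle move of weight $c$, and then waits $e$ moves.

The stack holds one block for each assignment to the stack variables. A block lists the $\Delta$ instructions between a start marker and an end marker, with the stack and outer variables substituted. There are $O(N)$ possible symbols. Let $2^J$ be the least power of two above $\Delta+R$. The program acts as follows.

1. It pops down to a block of its choice and stores an assignment to the register variables.
2. It applies $\nu_1,\dots,\nu_R$.
3. It pops the instructions, tracking the image of the point 1. For a length variable $j$, it chooses a bit $\sigma$, applies $\chi_{j,\sigma}$, and uses the permutation for $\sigma$. The bit and the term are chosen in the same move. Any other instruction is executed in one idle move.
4. At the end marker, it continues only if the point 1 has moved.
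5. It applies $1+x^{2^iM}$ for each $i<J$, and pops the rest of the stack.

Every complete run has the same number $u_0$ of moves outside the waits.

Fix the choices in step 1. Let $Q(x)$ be the generating polynomial of steps 2–4, with $x$ marking waiting time. Then $\deg Q\le(2^J-1)M$. At an $M$-th root of unity $\omega$, the value $Q(\omega)$ is 1 if $\omega$ encodes a satisfying assignment to the length variables, and 0 otherwise.

Step 5 multiplies $Q$ by $\sum_{i<2^J}x^{iM}$, and

$$[x^{(2^J-1)M}]\;Q(x)\sum_{i<2^J}x^{iM}=\sum_{M\mid e}[x^e]\,Q(x)=\frac1M\sum_{\omega^M=1}Q(\omega).$$

Now sum over the choices in step 1. This shows that $M\cdot\operatorname{Val}(\pi,u_0+(2^J-1)M)$ equals the number of satisfying extensions modulo $p$. That number is less than $p$, so we recover it exactly.

### C.3 Running time

The stack has at most $m^{a-\eta/2+o(1)}\le h$ brackets, and the query length is at most $m^{1-\eta/2+o(1)}\le m$.

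The polynomials have $O(N^3)$ terms in total, so the program has $O(m^bN^5)$ states by Lemma 2. The HMM has $O(m^bN^6\log N)\le s$ states, and we pad it to $s$. It is the same for all outer assignments.

Choose $\beta$ so small that the non-outer variables number at most $N$ and all preprocessing, which costs $m^{O(1)}$, takes time $O(2^{N/2})$.

There are $2^Nm^{-(1+a+b-2\eta)+o(1)}$ queries. Each is written and answered in time $m^{1+a+b-\varepsilon+o(1)}$. Since $2\eta\le\varepsilon/2$, their total cost is at most $2^Nm^{-\varepsilon/2+o(1)}$. For small enough $\delta>0$, the whole computation takes time $O(2^{(1-\delta)N})$. ∎
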